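# The stability cost of invariant noise outsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloem-Reddy and Teh showed that an invariant conditional distribution can be sampled by a function of independent noise and a maximal invariant. We determine how much stability such a representation must give up, where stability is the expected change in the output when the input moves and the noise is held fixed. For every finite group $\mathcal G$, the worst-case loss is a factor of order $\log|\mathcal G|$. For the circle group it is infinite. For graphs on $n$ vertices, we prove that under any randomized canonical form, changing one edge can change $\Omega(n)$ entries in expectation, even at bounded degree, and that $O(n\log n)$ is attainable. On uniformly random graphs the optimum is $(\log n)^{2+o(1)}$. The worst-case upper bounds come from a pooling operation that couples all $k$-point empirical distributions in $L_1$ to within a factor $1+22\log k$ of their Wasserstein distance.

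## 1. Introduction

A stochastic network can ignore a symmetry of its input in two ways. The distribution of its output may be unchanged when the input is transformed, or the output itself may be unchanged for every value of the noise. The first is achieved by applying a random group element to the input. The second is needed if a fixed seed is to give one answer for all presentations of the same object.

Bloem-Reddy and Teh (2020, Thm. 7) proved that, for a compact group and an invariant input distribution, both requirements describe the same conditional distributions. Each of them can be written as
$$Y=f(\eta,M(X)),\tag{1}$$
where $\eta$ is independent uniform noise and $M$ is a maximal invariant. For matrices and graphs they take $M$ to be a canonical form (their Thm. 13).

Their theorem guarantees only that $f$ is measurable. One would like a stronger version, in which (1) inherits the regularity of a sampler that is already available. This leads to the question studied here:

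> *If an invariant conditional distribution has a stable sampler, how stable can a sampler of the form (1) be?*

*Outline.* The rest of this section reviews related work, summarizes the results and fixes notation. Section 2 defines stability. Section 3 answers the question for finite groups, and Section 4 treats matrices and graphs. The longer proofs are in Appendices A to C.

### 1.1. Stability in Invariant Learning

Canonicalization is a common way to make a network invariant (Kaba et al., 2023). Dym et al. (2024) showed that for many actions it cannot be continuous. We therefore allow randomness and measure stability in expectation, as Kumabe and Yoshida (2023) do for graph algorithms.

For sequences with the Hamming distance, the corresponding problem is to arrange a set of $n$ items in $n$ positions without reference to its history. Replacing one item need only move $O(\log n)$ items in expectation (Berger et al., 2022), and this is nearly optimal (Kuszmaul, 2023). We will see that the cost for graphs is exponentially larger.

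### 1.2. Couplings and Metric Embeddings

A sampler with shared noise couples all of its output distributions at once. If the ambient metric space has $N$ points, there is such a coupling within a factor $O(\log N)$ of the Wasserstein distance (Kleinberg and Tardos, 2002; Charikar, 2002; Fakcharoenphol et al., 2004). Li and Anantharam (2019) treat continuous spaces.

We need a bound that depends only on the number $k$ of atoms in each distribution. For $k$-point subsets of $\{0,1\}^m$, Andoni et al. (2008) embed the Wasserstein distance into $L_1$ with distortion $O(\log k\log m)$. Chen et al. (2022) and Jayaram et al. (2024) obtain approximation factors $\tilde O(\log k)$ with tree weights and hash functions that depend on the data set.

The closest earlier lower bounds are those of Khot and Naor (2006), for quotients of the Hamming cube by transitive permutation groups and by linear codes. We use both of their arguments. Applied directly to graphs modulo isomorphism, the first gives a lower bound of order $\log n$.

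### 1.3. Overview of Main Results

*Finite groups.* Any sampler of an invariant conditional distribution can be replaced by one of the form (1) whose expected Lipschitz constant is larger by a factor of at most $1+22\log|\mathcal G|$. The distribution is preserved exactly, and the factor does not depend on dimension. This order is optimal for every finite group (Theorem 5). For the circle group no finite factor suffices (Example 2).

*Exchangeable matrices and graphs.* For graphs on $n$ vertices, the optimal factor $\kappa_n$ satisfies
$$cn\le\kappa_n\le 1+22\,n\log n$$
(Theorem 6). The lower bound already holds for graphs of bounded degree. On those graphs, no choice of canonical form improves on an arbitrary one by more than a constant factor. On uniformly random graphs, by contrast, the optimal average change is $(\log n)^{2+o(1)}$ (Theorem 9).

*Contributions.* To our knowledge, the linear lower bound for graphs and the dimension-free coupling in Theorem 4 are new. They determine the $L_1$ distortion of graph edit distance up to a logarithmic factor, and remove the factor $\log m$ from the bound of Andoni et al. (Corollary 8). The lower bounds in Theorems 5 and 9 are applications of the Khot–Naor argument to known influence inequalities. What is new there is that matching constructions exist.

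### 1.4. Technicalities and Notation

All spaces are standard Borel, and all maps and actions are measurable. Logarithms are natural unless a base is shown. The variables $\eta,\eta'$ are uniform on $[0,1]$ and independent of everything else. Either can encode countably many independent random variables.

The input space $\mathcal X$ carries a metric $\rho$ preserved by $\mathcal G$. The output space $\mathcal Y$ carries a *cut metric*, that is, a metric of the form
$$d(y,y')=\lambda(A_y\,\triangle\,A_{y'}).\tag{2}$$
Here $\lambda$ is a $\sigma$-finite measure on a space $\mathcal Z$, the set $\{(y,z):z\in A_y\}$ is Borel, and $\lambda(A_y)<\infty$ for all $y$. The Hamming distance is a cut metric, as is the metric of any finite subset of $L_1$. So are the $\ell_1$ and Euclidean distances on $\mathbb R^m$, with $A_y$ the set of hyperplanes separating $y$ from the origin.

For graphs and binary matrices, $\rho$ counts the vertex pairs or entries that differ.

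## 2. Stable Functional Representations

Let $(P_x)_{x\in\mathcal X}$ be a Markov kernel from $\mathcal X$ to $\mathcal Y$. It is *invariant* if $P_{g\cdot x}=P_x$ for all $g$ and $x$.

**Definition 1.** A *representation* of the kernel is a map $f:[0,1]\times\mathcal X\to\mathcal Y$ such that $f(\eta,x)\sim P_x$ for every $x$. A map $f$ is *invariant* if $f(u,g\cdot x)=f(u,x)$ for all $u,g,x$. Its *expected Lipschitz constant* is
$$\operatorname{Lip}(f)=\sup_{x\ne x'}\frac{\mathbb E\,d\big(f(\eta,x),f(\eta,x')\big)}{\rho(x,x')}.$$

Every map of the form (1) is invariant. Conversely, an invariant map has the form (1) when $M$ selects a representative of each orbit.

**Example 1 (Random relabeling).** Take $\mathcal Y=\mathcal X$ and $d=\rho$. The *orbit kernel* sends $x$ to the law of $G\cdot x$, where $G$ is Haar distributed on $\mathcal G$. The representation $x\mapsto G\cdot x$ has expected Lipschitz constant one, but it is not invariant.

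A *random canonical form* is an invariant map $C:[0,1]\times\mathcal X\to\mathcal X$ such that $C(\eta,x)\in\mathcal G\cdot x$ almost surely, for each $x$. The next statement shows that Example 1 is the hardest case for a given action.

**Proposition 2.** *Let $\mathcal X$ be finite, and let $\kappa$ be the infimum of $\operatorname{Lip}(C)$ over random canonical forms.*

1. *If an invariant kernel has a representation $f$, then for every $\varepsilon>0$ it has an invariant representation $\tilde f$ with $\operatorname{Lip}(\tilde f)\le(\kappa+\varepsilon)\operatorname{Lip}(f)$.*
2. *Every invariant representation $\tilde f$ of the orbit kernel has $\operatorname{Lip}(\tilde f)\ge\kappa$.*

*Proof.* For part 1, use $f(\eta,C(\eta',x))$ and condition on $\eta'$. For part 2, note that $\tilde f$ is itself a random canonical form. ∎

Our lower bounds pass from Boolean functions to general outputs by a standard observation.

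**Lemma 3.** *Let $U,V,U',V'$ be random elements of $\mathcal X$. Suppose that*
$$\mathbb P\big(h(U)\ne h(V)\big)\ge\alpha\,\mathbb P\big(h(U')\ne h(V')\big)$$
*for every invariant $h:\mathcal X\to\{0,1\}$. Then every invariant $f:[0,1]\times\mathcal X\to\mathcal Y$ satisfies*
$$\mathbb E\,d\big(f(\eta,U),f(\eta,V)\big)\ge\alpha\,\mathbb E\,d\big(f(\eta,U'),f(\eta,V')\big).$$

*Proof.* Apply the hypothesis to $h(x)=\mathbf 1\{z\in A_{f(u,x)}\}$, and integrate over $u$ and $z$ using (2). ∎

We write $\bar\rho(x,x')=\inf_g\rho(g\cdot x,x')$ for the distance between orbits. For graphs this is the edit distance up to isomorphism.

## 3. Representations Under Finite Groups

### 3.1. A Pooling Operation That Preserves Distributions

Averaging the outputs $f(\eta,g\cdot x)$ over $g$ gives a stable invariant map, but it changes the output distribution. Selecting one of these outputs by a random index preserves the distribution, but it is not invariant. We need a uniform selection that does not use the order of the list.

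**Theorem 4.** *For every $k\ge1$ there is a map $\operatorname{Pool}:[0,1]\times\mathcal Y^k\to\mathcal Y$ such that, for all $\mathbf y,\mathbf y'\in\mathcal Y^k$:*

1. *$\operatorname{Pool}(u,\mathbf y)$ is unchanged when the entries of $\mathbf y$ are permuted;*
2. *$\operatorname{Pool}(\eta,\mathbf y)$ has distribution $\frac1k\sum_i\delta_{y_i}$;*
3. $\displaystyle\mathbb E\,d\big(\operatorname{Pool}(\eta,\mathbf y),\operatorname{Pool}(\eta,\mathbf y')\big)\le(1+22\log k)\,\frac1k\sum_{i=1}^k d(y_i,y_i').$

The proof is in Appendix A. The map descends through nested random partitions of $\mathcal Y$ and chooses a cell at each level by a race of exponential variables. Moving one point can affect the race at many levels. The cost at each level is charged to the decrease in the logarithm of the number of points in that point's cell, and these decreases sum to at most $\log k$.

### 3.2. The Optimal Factor

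**Theorem 5.** *There is an absolute constant $c>0$ such that the following hold for every finite group $\mathcal G$.*

1. *If an invariant kernel has a representation $f$, then it has an invariant representation $\tilde f$ with*
$$\operatorname{Lip}(\tilde f)\le(1+22\log|\mathcal G|)\operatorname{Lip}(f).$$
2. *Let $\mathcal G$ act by translation on $\{0,1\}^{\mathcal G}$, with the Hamming distance. The orbit kernel has a representation $f$ with $\operatorname{Lip}(f)=1$, and every invariant representation $\tilde f$ has $\operatorname{Lip}(\tilde f)\ge c\log|\mathcal G|$.*

*Proof.* For part 1, use the pair $(\eta,\eta')$ as noise and set
$$\tilde f\big((\eta,\eta'),x\big)=\operatorname{Pool}\Big(\eta',\big(f(\eta,g\cdot x)\big)_{g\in\mathcal G}\Big).$$
Transforming $x$ permutes the list, so $\tilde f$ is invariant. Its law is the average of the laws $P_{g\cdot x}$, all of which equal $P_x$. The bound follows from part 3 of Theorem 4, conditionally on $\eta$, because $\mathcal G$ preserves $\rho$.

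For part 2 we follow Khot and Naor (2006). Put $k=|\mathcal G|$. Let $X,X'$ be independent uniform strings, and let $X^{(i)}$ be $X$ with coordinate $i$ flipped. The theorem of Kahn, Kalai and Linial (1988) gives an absolute constant $c_0>0$ such that every Boolean function $h$ satisfies
$$\max_i\mathbb P\big(h(X)\ne h(X^{(i)})\big)\ge c_0\frac{\log k}{k}\,\mathbb P\big(h(X)\ne h(X')\big).$$
If $h$ is invariant, the probability on the left does not depend on $i$. Lemma 3 therefore gives
$$\operatorname{Lip}(\tilde f)\ge c_0\frac{\log k}{k}\,\mathbb E\,\bar\rho(X,X').$$
By Hoeffding's inequality and a union bound, $\mathbb P(\bar\rho(X,X')\le k/4)\le ke^{-k/8}$. For the finitely many small values of $k$, the expectation is positive because $X$ and $X'$ can have different weights. Hence $\mathbb E\,\bar\rho(X,X')\ge c_1k$ for an absolute constant $c_1>0$. ∎

Two examples mark the limits of part 1.

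**Example 2 (Rotations of the circle).** Let $\mathcal X=\mathcal Y$ consist of the finite unions of half-open arcs $[a,b)$ in $\mathbb R/\mathbb Z$, with distance the length of the symmetric difference. A uniform random rotation has expected Lipschitz constant one. Let $\tilde f$ be an invariant representation of the same kernel.

Restrict $\tilde f$ to unions of the arcs $[j/k,(j+1)/k)$. The distance between one such set and a rotation of another is affine in the angle between consecutive multiples of $1/k$, so it is minimized at such a multiple. The preceding proof then applies with the cyclic group of order $k$ and all distances divided by $k$. It gives $\operatorname{Lip}(\tilde f)\ge c\log k$ for every $k$, so $\operatorname{Lip}(\tilde f)=\infty$.

**Example 3 (Higher moments).** Let the group of order two act on $\{0,1\}^N$ by complementation. Along a shortest path from a string to its complement, a canonical form must switch between returning its input and returning the complement of its input. At the switch, its output moves by $N-1$. Some step of the path therefore has $\mathbb E\,d^p\ge(N-1)^p/N$. Thus part 1 has no dimension-free analogue for moments of order $p>1$.

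## 4. Exchangeable Matrices and Graphs

Let the symmetric group $\mathbb S_n$ act on simple graphs with vertex set $[n]$, and let $\kappa_n$ be the constant of Proposition 2 for this action.

### 4.1. A Linear Lower Bound

**Theorem 6.** *There are absolute constants $c,K>0$ with the following property. For all large $n$, there is a distribution on graphs with vertex set $[n]$ and maximum degree $2000$ whose independent samples $X,X'$ satisfy*
$$\mathbb E\,\bar\rho(X,X')\ge n/50,\tag{3}$$
*while every invariant map $f$ into a space with a cut metric satisfies*
$$\mathbb E\,d\big(f(\eta,X),f(\eta,X')\big)\le K\operatorname{Lip}(f).\tag{4}$$
*Moreover,*
$$cn\le\kappa_n\le1+22\,n\log n.\tag{5}$$

Inequality (4) concerns every invariant network, whatever its architecture. On this distribution, a stable invariant network keeps its outputs a bounded expected distance apart, although the inputs differ in a constant fraction of their edges under every relabeling.

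The construction encodes linear equations as graphs, following Cai, Fürer and Immerman (1992). The encoding turns the code quotient of Khot and Naor (2006) into a quotient by graph isomorphism.

*The equations.* We use the following case of the theorem of Gallager (1963, Ch. 2) on the minimum distance of regular parity-check codes. There is a constant $\delta>0$ such that, for every large $m$ divisible by $1000$ and $r=3m/1000$, there is a matrix $H\in\mathbb F_2^{r\times m}$ with three ones in each column and $1000$ ones in each row that satisfies
$$Hw=0,\ w\ne0\quad\Longrightarrow\quad|w|>\delta m.\tag{6}$$
Here $|w|$ is the Hamming weight. We call the rows *variables* and the columns *equations*. Equation $i$ involves the three variables in its support $S_i$. For large $m$, (6) implies that the sets $S_i$ are distinct.

*The graphs.* For $b\in\mathbb F_2^m$, the graph $X_b$ has two kinds of vertices.

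- Each variable $j$ has two *literal vertices*, $(j,0)$ and $(j,1)$.
- Each equation $i$, with $S_i=\{j_1<j_2<j_3\}$, has four *equation vertices* $(i,a_1,a_2)$, where $a_1,a_2\in\mathbb F_2$. The vertex $(i,a_1,a_2)$ is joined to $(j_1,a_1)$, $(j_2,a_2)$ and $(j_3,b_i+a_1+a_2)$.

The neighborhoods of these four vertices list the assignments on $S_i$ whose sum is $b_i$. Equation vertices have degree $3$ and literal vertices have degree $2000$. We add isolated vertices to bring the total to $n$.

**Lemma 7.** *Let $b,b'$ be independent and uniform on $\mathbb F_2^m$. For any number of added isolated vertices,*
$$\mathbb P\big(\bar\rho(X_b,X_{b'})\le m/10\big)\le(2r)^{1/\delta}e^{-m/40}.$$

O'Donnell et al. (2014) proved a related separation for graphs built from random equations. Appendix B gives a direct counting proof that uses only (6) and the degree bounds.

*Proof of Theorem 6.* Choose the largest admissible $m$ with $4m+2r\le n$, so that $m=n/4.006-O(1)$. Let $X=X_b$ and $X'=X_{b'}$. Lemma 7 gives (3).

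For $v\in\mathbb F_2^r$, the map $(j,a)\mapsto(j,a+v_j)$ extends to an isomorphism from $X_b$ to $X_{b+H^{\mathsf T}v}$. Let $h$ be an invariant Boolean function, and put $\psi(b)=h(X_b)$. Then $\psi(b+H^{\mathsf T}v)=\psi(b)$ for all $v$. The Fourier coefficient $\hat\psi(w)=\mathbb E[\psi(b)(-1)^{w\cdot b}]$ therefore vanishes unless $Hw=0$.

Let $e_I$ be a uniformly random coordinate vector. By Parseval's identity and (6),
$$\mathbb P\big(\psi(b)\ne\psi(b+e_I)\big)=\frac4m\sum_w|w|\,\hat\psi(w)^2\ge4\delta\operatorname{Var}\psi=2\delta\,\mathbb P\big(\psi(b)\ne\psi(b')\big).$$
Changing one coordinate of $b$ moves four edges, so $\rho(X_b,X_{b+e_I})=8$. Lemma 3 now gives (4) with $K=4/\delta$.

For a random canonical form, the left side of (4) is at least the left side of (3). Hence $\kappa_n\ge n/(50K)$. The upper bound in (5) is Theorem 5 applied to the orbit kernel, with $\log n!\le n\log n$. ∎

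*Approximate canonical forms.* The lower bound survives errors of linear size. Suppose $f$ is invariant and graph-valued, with $\mathbb E\,\bar\rho(f(\eta,x),x)\le n/200$ for all $x$. By (3) and the triangle inequality, the left side of (4) is at least $n/100$. Thus $\operatorname{Lip}(f)\ge n/(100K)$.

*Bounded degree.* The proof evaluates $f$ only on graphs of maximum degree $2000$. Any two such graphs are at distance $O(n)$, so the optimal constant on this class is $\Theta(n)$.

*Separately exchangeable matrices.* The graphs $X_b$ are bipartite, and the isomorphisms used above preserve both sides. Their biadjacency matrices, padded with zeros, give the same linear lower bound for $n\times n$ binary matrices under $\mathbb S_n\times\mathbb S_n$. Theorem 5 gives the upper bound $1+44\,n\log n$.

Recall that an embedding has *distortion* at most $D$ if, after rescaling, it multiplies every distance by a factor between $1$ and $D$.

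**Corollary 8.**

1. *For large $n$, the least distortion of an embedding into $L_1$ of the $n$-vertex graphs up to isomorphism, with the edit distance, lies between $cn$ and $1+22\,n\log n$.*
2. *The distributions $\frac1k\sum_{i=1}^k\delta_{y_i}$ on a space with a cut metric, equipped with the $1$-Wasserstein distance, embed into $L_1$ with distortion at most $1+22\log k$.*

*Proof.* For part 2, map $\mathbf y$ to the indicator of $\{(u,z):z\in A_{\operatorname{Pool}(u,\mathbf y)}\}$. The $L_1$ distance between two images is the cost of a coupling, so it is at least the Wasserstein distance. For the upper bound, order the two lists by an optimal matching and apply Theorem 4.

The Wasserstein distance between the uniform distributions on two orbits is $\bar\rho$. Part 2 with $k=n!$ therefore gives the upper bound in part 1. The lower bound follows from (3) and (4). ∎

The order $\log k$ in part 2 is optimal, by Khot and Naor (2006).

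### 4.2. Uniformly Random Graphs

Let $X$ be a uniformly random graph on $[n]$, and let $X^{(e)}$ be obtained by flipping an independent uniform vertex pair $e$. The *average sensitivity* of a random canonical form $C$ is
$$\mathbb E\,\rho\big(C(\eta,X),C(\eta,X^{(e)})\big).$$

**Theorem 9.** *There is a random canonical form with average sensitivity $O(\log^2n)$. For every $\varepsilon>0$, every random canonical form has average sensitivity $\Omega_\varepsilon\big((\log n)^{2-\varepsilon}\big)$.*

*Proof.* The construction is in Appendix C. For the lower bound, let $X'$ be an independent copy of $X$. The influence inequality of Bourgain and Kalai (1997), sharpened by Kelman et al. (2020), states that every isomorphism-invariant Boolean function satisfies
$$\binom n2\,\mathbb P\big(h(X)\ne h(X^{(e)})\big)\ge c_\varepsilon(\log n)^{2-\varepsilon}\,\mathbb P\big(h(X)\ne h(X')\big)$$
for a constant $c_\varepsilon>0$. By Hoeffding's inequality, $\bar\rho(X,X')\ge\frac14\binom n2$ except with probability at most $n!\exp(-\frac18\binom n2)=o(1)$. Lemma 3 completes the proof. ∎

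## 5. Discussion

The loss found here arises because the group does not act on the noise in (1). If $G$ is Haar distributed, the map $f(\eta,G^{-1}\cdot x)$ is unchanged when $G$ and $x$ are transformed together, and its expected Lipschitz constant is at most $\operatorname{Lip}(f)$. Lawrence et al. (2025) use noise on which the group acts in order to break symmetries of the input. Theorems 5 and 6 show that such noise also permits greater stability when the output distribution is invariant.

### 5.1. Open Questions

*The remaining logarithm.* We have not closed the factor $\log n$ in (5) for graphs of unbounded degree. The pooling construction uses only the order of the group, while Theorem 9 shows that the structure of graphs can help on average.

*Computation.* The map in Theorem 5 evaluates the original sampler $|\mathcal G|$ times. This is feasible for translations of an image, but not for permutations of a graph. We do not know whether the upper bound in (5) can be attained in subexponential time.

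## Appendix A. Proof of Theorem 4

Descending through nested partitions with shared randomness follows Kleinberg and Tardos (2002), and Li and Anantharam (2019) use exponential races at successive scales. Measuring a cell by an average distance, rather than by its diameter, follows Chen et al. (2022).

### A.1. The Construction

We may assume that $\mathcal Y$ has at least two points. The noise has three independent parts:

- a Poisson process $\Pi=\{(Z_a,T_a):a\in\mathbb N\}$ on $\mathcal Z\times(0,\infty)$, with intensity $\lambda(dz)\,dt$;
- a uniform variable $\theta\in[0,1)$, which defines times $t_\ell=e^{\ell+\theta}$ for $\ell\in\mathbb Z$;
- independent standard exponential variables $E_{\ell,J}$, for $\ell\in\mathbb Z$ and finite $J\subset\mathbb N$.

The *address* of $y$ at time $t$ is $\{a:T_a\le t,\ Z_a\in A_y\}$. For each $y$ it is almost surely finite at all times. A *cell of level $\ell$* is the set of points with a given address at time $t_\ell$. The cells are nested.

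Distinct points $y,y'$ first receive different addresses at an exponential time of rate $d(y,y')$. Almost surely, therefore, the points of a given finite list share one cell at all sufficiently low levels, and its distinct points occupy distinct cells at all sufficiently high levels.

Let $\mu=\sum_i\delta_{y_i}$. The *run* for $\mu$ starts in a cell containing all the $y_i$. From a cell of level $\ell-1$, it moves to the subcell $c$ of level $\ell$ that minimizes
$$E_{\ell,J(c)}/\mu(c)$$
among those with $\mu(c)>0$, where $J(c)$ is the address of $c$. Eventually its cell contains only copies of one point of the list. That point is $\operatorname{Pool}(\eta,\mathbf y)$, and it does not depend on the starting level. On the null event where the procedure is undefined, return the least $y_i$ in a fixed Borel order.

The procedure depends only on $\mu$, which proves part 1. Given $\Pi$ and $\theta$, each step chooses a subcell with probability proportional to its mass, using fresh exponential variables. A run that has reached a cell $c$ therefore has output distribution $\mu(\cdot\cap c)/\mu(c)$, conditionally on the variables of all levels used so far. This proves part 2.

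### A.2. Average Distances Within a Cell

Fix an entry $y$ of the list. Let $B_t$ be the set of indices $i$ for which $y_i$ has the same address as $y$ at time $t$, and put
$$D_t=\frac1{|B_t|}\sum_{i\in B_t}d(y,y_i).$$

**Lemma 10.** *For any list of at most $k$ points that contains $y$,*
$$\int_0^\infty\mathbb E D_t\,dt\le\log k.$$

*Proof.* The process $B_t$ is a finite-state Markov chain with finite jump rates, and it is never empty. A Poisson point at $z$ removes those $i\in B_t$ for which $z\in A_y\triangle A_{y_i}$. If there are $q(z)$ such indices, then $\log|B_t|$ decreases by at least $q(z)/|B_t|$. By (2),
$$\int\frac{q(z)}{|B_t|}\,\lambda(dz)=D_t.$$
Hence $\frac{d}{dt}\mathbb E\log|B_t|\le-\mathbb ED_t$. Integrate and use $1\le|B_t|\le k$. ∎

### A.3. Moving One Point

By the triangle inequality, it suffices to prove part 3 for lists that differ in one entry. Write their counting measures as $\mu=\nu+\delta_y$ and $\mu'=\nu+\delta_{y'}$, with $y\ne y'$. Let $Y,Y'$ be the two outputs. Define $D_t$ from $(\mu,y)$ and $D'_t$ from $(\mu',y')$.

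Let $\sigma$ be the time at which $y$ and $y'$ separate, and let $L$ be the first level with $t_L\ge\sigma$. Until further notice, condition on $\Pi$ and $\theta$.

*Before separation.* Let $c_\ell$ be the cell of $y$ at level $\ell$. Put $n_\ell=\mu(c_\ell)$ and $N=n_{L-1}$. The measures $\mu$ and $\mu'$ agree on all cells of level at most $L-1$, so the two runs agree through that level. They reach $c_{L-1}$ with probability $N/k$, and otherwise have the same output. If $N=1$, the expected distance between the outputs is $d(y,y')/k$.

*After separation.* Suppose that $N\ge2$ and that the runs have reached $c_{L-1}$. Start a third run from that cell, for the measure $\nu$, with the same exponential variables. Call its output $Y^-$.

Suppose the runs for $\mu$ and $\nu$ are both in $c_{\ell-1}$, where $\ell\ge L$. They give the same mass to every subcell except $c_\ell$, whose $\nu$-mass is smaller by one. This has two consequences.

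- If the $\nu$-run enters $c_\ell$, so does the $\mu$-run.
- If the $\mu$-run enters a subcell $c\ne c_\ell$, so does the $\nu$-run, and their outputs coincide.

The runs can therefore part only when the $\mu$-run enters $c_\ell$ and the $\nu$-run enters another subcell $c$. Both are in $c_{\ell-1}$ exactly when the $\nu$-run is, which has probability $(n_{\ell-1}-1)/(N-1)$. For a subcell $c\ne c_\ell$ of positive mass, the probability of parting in this way is
$$\frac{n_{\ell-1}-1}{N-1}\left(\frac{\mu(c)}{n_{\ell-1}-1}-\frac{\mu(c)}{n_{\ell-1}}\right)=\frac{\mu(c)}{(N-1)\,n_{\ell-1}}.$$

Given this event, the mean of $d(y,Y)$ is $D_{t_\ell}$. The mean of $d(y,Y^-)$ is the average distance from $y$ to the points of the list in $c$. Summing over $c$ and $\ell$, and using the triangle inequality through $y$, gives
$$\mathbb E\big[d(Y,Y^-)\mid\Pi,\theta,\ c_{L-1}\text{ reached}\big]\le\frac1{N-1}\sum_{\ell\ge L}\big(D_{t_{\ell-1}}+D_{t_\ell}\big)\le\frac{2R}{N-1},$$
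where
$$R=\sum_{\ell\ge L-1}D_{t_\ell}=\sum_{\ell\in\mathbb Z}\mathbf 1\{\sigma\le e\,t_\ell\}\,D_{t_\ell}.$$
The same bound holds for $d(Y',Y^-)$, with $R'$ defined from $D'$. Since $N/(N-1)\le2$, for every value of $N$ we obtain
$$\mathbb E\big[d(Y,Y')\mid\Pi,\theta\big]\le\frac{d(y,y')+4R+4R'}{k}.\tag{7}$$

*Averaging over the partitions.* The variables $\sigma$ and $D_t$ depend only on $\Pi$. Averaging over $\theta$ gives
$$\mathbb ER=\int_0^\infty\mathbb E\big[\mathbf 1\{\sigma\le et\}D_t\big]\,\frac{dt}{t}.$$
Put $\Delta=A_y\triangle A_{y'}$. The indicator is at most the number of Poisson points in $\Delta\times(0,et]$. By the Mecke formula (Last and Penrose, 2017, Thm. 4.1),
$$\mathbb E\big[\mathbf 1\{\sigma\le et\}D_t\big]\le\int_\Delta\int_0^{et}\mathbb E\,D_t\big(\Pi\cup\{(z,s)\}\big)\,ds\,\lambda(dz).$$

An added point with $s>t$ does not affect $D_t$. An added point with $s\le t$ replaces $D_t$ by $D_t^z$, the same quantity computed for the sublist of those $y_i$ with $z\notin A_y\triangle A_{y_i}$. This sublist contains $y$. Applying Lemma 10 to the full list and to each sublist,
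$$\mathbb ER\le\int_\Delta\int_0^\infty\big(\mathbb ED_t^z+(e-1)\,\mathbb ED_t\big)\,dt\,\lambda(dz)\le e\,d(y,y')\log k.$$
The same estimate holds for $R'$. By (7),
$$\mathbb E\,d(Y,Y')\le\frac{1+8e\log k}{k}\,d(y,y').$$
Since $8e<22$, part 3 follows. ∎

## Appendix B. Proof of Lemma 7

A union bound over all $n!$ permutations is too large. We show that an approximate isomorphism is described, on most equations, by a member of a much smaller family of partial maps.

*The family of partial maps.* Let $Q$ be the graph on the $2r$ literal vertices in which $(j,a)$ and $(j',a')$ are adjacent whenever $j\ne j'$ occur in a common equation. It does not depend on $b$, and its maximum degree is at most $4000$.

Let $\Phi$ consist of the injective maps $\varphi$ from a set $U$ of literal vertices into the literal vertices with the following property: some forest in $Q$ has vertex set $U$, has at most $1/\delta$ trees, and has each of its edges mapped by $\varphi$ to an edge of $Q$.

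To specify such a map, root the trees and record the images of the roots. For each literal vertex, also record one of the following: it lies outside $U$; it is a root; or it has a specified parent, and its image is a specified neighbor of its parent's image. Thus
$$|\Phi|\le(2r)^{1/\delta}\,(4000^2+2)^{2r}\le(2r)^{1/\delta}e^{m/10},\tag{8}$$
because $2r=0.006\,m$ and $\log(4000^2+2)<16.6$.

For $\varphi\in\Phi$, let $W(\varphi)$ count the equation vertices of $X_b$ whose neighborhood lies in $U$ and is mapped by $\varphi$ onto the neighborhood of an equation vertex of $X_{b'}$.

*An approximate isomorphism makes some $W(\varphi)$ large.* Suppose that $\rho(\pi\cdot X_b,X_{b'})\le m/10$ for a permutation $\pi$. Call a vertex $v$ *clean* if $\pi$ maps its neighborhood in $X_b$ onto the neighborhood of $\pi(v)$ in $X_{b'}$. Call an equation clean if all four of its vertices are clean. At most $m/5$ vertices are not clean, so at least $4m/5$ equations are clean.

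Consider the connected components of the hypergraph formed by the supports of the clean equations. Call a component *large* if it has more than $\delta m$ equations. There are at most $1/\delta$ large components.

In any other component, the corresponding columns of $H$ are linearly independent by (6). Such a component has no more equations than variables. These components together contain at most $r$ equations, so the large components contain at least
$$4m/5-r\ge3m/4$$
equations.

Let $U$ contain both literal vertices of every variable in a large component. A clean equation vertex is mapped to a vertex of degree three, hence to an equation vertex. Its neighbors are therefore mapped to literal vertices that are pairwise adjacent in $Q$.

If $j\ne j'$ lie in a clean equation, then each pair $(j,a),(j',a')$ has a common neighbor among the vertices of that equation. All four of these edges of $Q$ are thus mapped to edges of $Q$. Edges of this kind connect the literal vertices of each large component. It follows that $\varphi=\pi|_U$ belongs to $\Phi$. Every vertex of an equation in a large component is counted by $W(\varphi)$, so $W(\varphi)\ge3m$.

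*Each $W(\varphi)$ is unlikely to be large.* Fix $b$ and $\varphi$. The images under $\varphi$ of the neighborhoods of equation vertices form at most $4m$ distinct triples of literal vertices. Such a triple can be the neighborhood of an equation vertex in $X_{b'}$ only if its variables form some $S_i$. In that case $i$ is unique, and the event has probability $1/2$ and depends only on $b'_i$.

Grouping the triples by $i$ expresses $W(\varphi)$ as a sum of $m$ independent variables with values in $[0,4]$ and total mean at most $2m$. Hoeffding's inequality gives
$$\mathbb P\big(W(\varphi)\ge3m\big)\le e^{-m/8}.$$
A union bound using (8) proves the lemma. ∎

## Appendix C. The Construction for Theorem 9

We identify vertices by their adjacencies to a short list of base vertices, as in Babai et al. (1980). The base is chosen by min-wise hashing (Broder, 1997), and the remaining labels are assigned by random priorities, as in Berger et al. (2022).

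*Good tuples.* Let $n$ be large and put $s=2+\lceil20\log_2n\rceil$. An ordered tuple $B$ of $s$ distinct vertices induces a graph on $[s]$, called its *pattern*. A vertex outside $B$ has a *signature* in $\{0,1\}^s$, recording its adjacencies to $B$. Call $B$ *good* if no other tuple has the same pattern and all signatures are distinct.

Fix $B$, and let $B'$ differ from it in $j$ positions. Equality of the patterns imposes at least $j(s-2)/2$ equalities between distinct entries of $X$. Each entry occurs at most once on the left and once on the right, so at least half of these equalities are linearly independent over $\mathbb F_2$. Consequently,
$$\mathbb P(B\text{ is not good})\le\sum_{j\ge1}\big(sn\,2^{-(s-2)/4}\big)^j+n^22^{-s}\le3n^{-3}.$$

*The canonical form.* The noise consists of a uniform order on all patterns and, for each label $i>s$, an independent uniform order on $\{0,1\}^s$. Find the first pattern that occurs in the input.

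If it belongs to a good tuple $B$, give the vertices of $B$ the labels $1,\dots,s$. Then, for $i=s+1,\dots,n$, give label $i$ to the remaining vertex whose signature comes first in the $i$th order. Return the relabeled graph. If the pattern does not belong to a good tuple, return a fixed deterministic canonical form. This rule is invariant.

*Changes of base.* Given $X$, the first pattern is uniform among those that occur. Good tuples have distinct patterns, and there are no more patterns than tuples. The probability of using the deterministic fallback is therefore at most $3n^{-3}$, for each of $X$ and $X^{(e)}$.

The pair $e$ is independent of $(X,\eta)$, and also of $(X^{(e)},\eta)$. It lies inside one of the two selected tuples with probability at most $2\binom s2/\binom n2$. Since all distances are at most $\binom n2$, these events and the fallback contribute $O(s^2)$ to the average sensitivity.

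Outside these events, each selected pattern occurs in both graphs. The two patterns are then equal, and goodness implies that both runs use the same tuple $B$.

*Changes of signature.* If $e$ has no endpoint in $B$, the labelings agree and the outputs differ in one entry. Otherwise exactly one signature changes. This case has probability at most $2s/n$.

At every subsequent step, the two sets of remaining signatures differ by the replacement of at most one element. Indeed, if the first element of their union is common to both sets, both remove it. Otherwise one set removes its own extra element, and the other removes some element, which preserves the claim.

When $j$ signatures remain in each set, the choices therefore differ with probability at most $2/(j+1)$. Equal signatures belong to the same vertex, since $B$ is good in both graphs. The expected number of labels given to different vertices is thus at most $2\log n$, and each such label affects at most $n$ entries.

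The average sensitivity is at most
$$O(s^2)+1+\frac{2s}{n}\cdot2n\log n=O(\log^2n).\qquad∎$$
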